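# Sharp Penalty Thresholds and an Oracle Property for Interpretable Functional Principal Components

Claude

*Autonomous unpublished manuscript*

**Summary.** Interpretable functional principal components maximize a smoothed variance minus $\rho$ times the length of their support. Lin, Wang, and Cao proved that they are asymptotically normal when $\rho=o(n^{-1})$. We give sufficient and necessary conditions for normality that agree up to multiplying $\rho$ by a constant arbitrarily close to one. They reveal a second normal regime, with $n\rho\to\infty$, in which the support is estimated consistently and the limit law is that of an oracle who knows it. For a Gaussian process with strictly positive covariance, whose leading eigenfunctions are $C^2$ cubic splines vanishing on intervals, the two regimes are $\rho\ll n^{-1}$ and $n^{-1}\ll\rho\ll n^{-6/7}$. The eigenvalue condition then relaxes from $o(n^{-1/2})$ to exactly $o(n^{-3/7})$. We assume fully observed curves, four moments, simple eigenvalues, and the smoothing ranges of the earlier theorem. The results cover deflated components and, under a compatibility condition, orthogonal ones.

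**Key words:** Asymptotic normality; Functional data analysis; Hard thresholding; Null region; Oracle property; Projection deflation.

## 1. Introduction

Functional principal component analysis (FPCA) summarizes a sample of curves by the leading eigenfunctions of its covariance operator. Dauxois et al. (1982) found the Gaussian limit of the empirical eigenfunctions. Silverman (1996) smoothed them through a norm with parameter $\gamma$, and Qi and Zhao (2011) proved normality of the smoothed estimators. Holzmann and Wilk (2026) recently studied convergence of functional principal components in the supremum norm.

These methods are not designed to produce components that vanish on part of the domain. For that purpose, Chen and Lei (2015) used a convex $\ell_1$ relaxation and obtained consistency and a convergence rate. Lin et al. (2016) penalized the length of the support, and called the method interpretable FPCA (iFPCA). Later proposals include Nie and Cao (2020), Battagliola and Bauer (2025), and Lim et al. (2026). Null regions in functional regression were studied by Zhou et al. (2013) and Lin et al. (2017).

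To our knowledge, the best distributional result for the support penalty is still Theorem 1 of Lin et al. (2016). It gives normality of the eigenvalues when $\gamma$ and the penalty levels $\rho_k$ are $o(n^{-1/2})$, and of the eigenfunctions when they are $o(n^{-1})$. In the latter range the penalty has no first-order effect. Theorem 3 below shows that it then fails to recover the support, unless the limiting noise vanishes on the null region.

In this article we keep these ranges for $\gamma$ and determine the admissible $\rho_k$, up to a factor arbitrarily close to one. The answer involves one deterministic quantity, a thresholding bias. We obtain an oracle property, explicit thresholds for eigenfunctions with zeros of polynomial order, and the limit law of the orthogonal components at $\rho_k\asymp n^{-1}$ for nondegenerate Gaussian curves. The normality results also cover the deflated estimator, for which Lin et al. proved only consistency. Beyond the earlier range, the orthogonal estimator needs a compatibility condition, Assumption 3.

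Several ideas come from elsewhere. Rescaling a penalized criterion follows Knight and Fu (2000), and the oracle property is the notion of Fan and Li (2001). The three regimes of $n\rho_k$ have a scalar counterpart in the analysis of hard thresholding by Pötscher and Leeb (2009). Matching lower bounds with explicit competitors is the method of $\Gamma$-convergence (Dal Maso, 1993). The functional defining our bias is related to the biharmonic Alt–Caffarelli problem (Grunau and Müller, 2023). The new difficulty is that a smooth function with a null region takes arbitrarily small nonzero values, so no minimum signal condition is available.

Section 2 fixes notation, and Section 3 defines the estimators and the bias. The limit theorems are stated in Section 4 and discussed in Section 5. Section 6 contains all proofs.

## 2. Preliminaries

Let $X_1,\dots,X_n$ be fully observed independent copies of a centered random element $X$ of $L^2=L^2[0,1]$. Write the covariance operator as $\mathcal C=\sum_j\lambda_j\,\xi_j\otimes\xi_j$, with $(\xi_j)$ an orthonormal basis, and put $\widehat{\mathcal C}=n^{-1}\sum_iX_i\otimes X_i$.

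If $\mathbb E\|X\|^4<\infty$, then $\sqrt n(\widehat{\mathcal C}-\mathcal C)$ converges in law, in the Hilbert–Schmidt norm, to a centered Gaussian operator $\mathcal Z$ (Dauxois et al., 1982). Put $\zeta_{jk}=\langle\xi_j,\mathcal Z\xi_k\rangle$. For Gaussian $X$, the $\zeta_{jk}$ with $j>k$ are independent $N(0,\lambda_j\lambda_k)$ variables.

Let $W$ be the Sobolev space of functions with $f''\in L^2$. For $0<\gamma\le1$, equip it with
$$\langle f,g\rangle_\gamma=\langle f,g\rangle+\gamma\langle f'',g''\rangle .$$
Lebesgue measure is denoted by $|\cdot|$, and $S(f)=|\{f\ne0\}|$. The support and null region of $\xi_k$ are $A_k=\{\xi_k\ne0\}$ and $N_k=\{\xi_k=0\}$.

## 3. Interpretable FPCA

### 3.1. *Formulation*

Fix $m$. For $k=1,\dots,m$, the estimator $\widehat\xi_k$ maximizes
$$\langle f,\widehat{\mathcal C}_kf\rangle-\rho_kS(f)\qquad\text{over } f\in W,\ \|f\|_\gamma=1,\tag{1}$$
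and $\widehat\lambda_k=\langle\widehat\xi_k,\widehat{\mathcal C}_k\widehat\xi_k\rangle$. Lin et al. (2016) consider two schemes.

- In the *orthogonal scheme*, $\widehat{\mathcal C}_k=\widehat{\mathcal C}$, and $\langle f,\widehat\xi_j\rangle_\gamma=0$ is imposed for $j<k$.
- In the *deflated scheme*, there is no further constraint, and $\widehat{\mathcal C}_k=(I-\widehat P)\widehat{\mathcal C}(I-\widehat P)$. Here $\widehat P$ is the $L^2$ projection on the span of $\widehat\xi_1,\dots,\widehat\xi_{k-1}$.

By Fatou's lemma, $S$ is lower semicontinuous on $L^2$. Since $W$ embeds compactly in $L^2$, the supremum in (1) is attained whenever it is positive. We take any global maximizers that are measurable functions of $\widehat{\mathcal C}$, with $\langle\widehat\xi_k,\xi_k\rangle\ge0$, and put $\widehat A_k=\{\widehat\xi_k\ne0\}$. The tuning parameters are nonrandom, and $\rho_k\to0$ throughout.

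### 3.2. *Thresholding Bias*

For $\xi_k\in W$, $\lambda_k>0$, and $r\ge0$, define
$$F_{k,r}(f)=\lambda_k\|f-\xi_k\|_\gamma^2+rS(f),\qquad B_k(r)=\max\{\|f-\xi_k\|_\gamma^2: f\text{ minimizes }F_{k,r}\text{ on }W\}.\tag{2}$$
Both terms of $F_{k,r}$ are weakly lower semicontinuous, so the minimizers form a nonempty compact set. Without smoothing, the solution would be a hard thresholding of $\xi_k$, with bias $\int\xi_k^2\,1\{\lambda_k\xi_k^2\le r\}$.

Put $\mu_k(x)=|\{0<|\xi_k|\le x\}|$. We say that $\xi_k$ has *order* $\alpha$ if $\mu_k(x)=O(x^{1/\alpha})$ and $0<|\xi_k(t)|\le K|t-t_0|^\alpha$ on a one-sided punctured neighborhood of some $t_0$. A nonzero $C^2$ cubic spline that vanishes on an interval has order 3.

PROPOSITION 1. *The following bounds hold for small $r$, with constants $K$ independent of $r$ and $\gamma$.*

*(i) $B_k(r)\le(2r/\lambda_k)\,\mu_k(\sqrt{2r/\lambda_k})$. In particular, $B_k(r)=o(r)$ uniformly in $\gamma$.*

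*(ii) If $\xi_k$ has order $\alpha\ge3/2$, then $K^{-1}r^{1+1/(2\alpha)}-K\gamma\le B_k(r)\le Kr^{1+1/(2\alpha)}$.*

*(iii) Suppose $\xi_k$ has a zero, and $\xi_k'\ne0$ at every zero. Then $B_k(r)\le Kr^{3/2}$. Moreover, $B_k(r)\ge K^{-1}r^{3/2}$ for $r\ge K\gamma^{1/2}$, and $B_k(r)=0$ for $r\le K^{-1}\gamma^{1/2}$.*

## 4. Asymptotic Properties

Put $a=\sqrt n$ in statements about eigenvalues, and $a=n$ in statements about eigenfunctions.

ASSUMPTION 1. *$\mathbb E\|X\|^4<\infty$.*

ASSUMPTION 2. *$\xi_1,\dots,\xi_m\in W$, and $\lambda_1>\dots>\lambda_m>\lambda_{m+1}=\max_{j>m}\lambda_j$.*

ASSUMPTION 3 (orthogonal scheme only). *For each $k$ with $a\rho_k$ unbounded, the nonzero functions among $\xi_j1_{A_k}$, $j<k$, are linearly independent, and $\rho_k=O(\rho_j)$ for each $j<k$ with $\xi_j1_{A_k}=0$.*

Assumption 3 is vacuous in the range of Lin et al. (2016). For penalties of a common order, it holds if $m\le2$, if the supports are disjoint, or if all $N_k$ have measure zero.

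THEOREM 1 (**Normality of Eigenvalues**). *In either scheme, suppose Assumptions 1–3 hold and $\gamma=o(n^{-1/2})$.*

*(i) If $\sqrt nB_k(c\rho_k)\to0$ for some $c>1$ and all $k\le m$, then $\{\sqrt n(\widehat\lambda_k-\lambda_k)\}_{k\le m}$ converges in law to $(\zeta_{kk})_{k\le m}$.*

*(ii) If this vector has a centered Gaussian limit, then $\sqrt nB_k(c\rho_k)\to0$ for all $c\in(0,1)$ and $k\le m$.*

For the eigenfunctions, assume $n\rho_k\to\kappa_k\in[0,\infty]$, which always holds along a subsequence. Let $H_k=\{\xi_1,\dots,\xi_k\}^\perp$ in the orthogonal scheme and $H_k=\{\xi_k\}^\perp$ in the deflated scheme. Put
$$Q_k(h)=\lambda_k\|h\|^2-\sum_{j>k}\lambda_j\langle h,\xi_j\rangle^2\ \ge\ (\lambda_k-\lambda_{k+1})\|h\|^2 .$$
Define recursively
$$G_k=\sum_{j>k}\frac{\langle\xi_j,\mathcal Z\xi_k\rangle}{\lambda_k-\lambda_j}\,\xi_j-\sum_{j<k}\langle U_j,\xi_k\rangle\,\xi_j,\tag{3}$$
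and let $U_k$ minimize
$$\Phi_k(u)=Q_k(u-G_k)+\kappa_kS(u1_{N_k})\qquad\text{over }u\in G_k+H_k,\tag{4}$$
with the convention $\infty\cdot0=0$.

If $\kappa_k=0$ or $G_k1_{N_k}=0$, then $U_k=G_k$. If $\kappa_k=\infty$, then $U_k$ is the $Q_k$-projection of $G_k$ on $\{u\in G_k+H_k:u1_{N_k}=0\}$, a set that is nonempty under Assumption 3 (Section 6.2).

Call the tuning *regular* if, successively for $k=1,\dots,m$, either $\kappa_k\in\{0,\infty\}$ or $G_k1_{N_k}=0$ almost surely. In that case $(U_1,\dots,U_m)$ is a continuous linear function of $\mathcal Z$, and hence is centered Gaussian.

THEOREM 2 (**Normality of Eigenfunctions**). *In either scheme, suppose Assumptions 1–3 hold, $\gamma=o(n^{-1})$, and $n\rho_k\to\kappa_k\in[0,\infty]$.*

*(i) If the tuning is regular and $nB_k(c\rho_k)\to0$ for some $c>1$ and all $k\le m$, then $\{\sqrt n(\widehat\xi_k-\xi_k)\}_{k\le m}$ converges in law in $(L^2)^m$ to $(U_k)_{k\le m}$.*

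*(ii) If this vector has any Gaussian limit, then the tuning is regular, the limit is $(U_k)_{k\le m}$, and $nB_k(c\rho_k)\to0$ for all $c\in(0,1)$ and $k\le m$.*

By Proposition 1(i), the bias conditions hold whenever $a\rho_k=O(1)$. The theorem of Lin et al. is the orthogonal case with $a\rho_k\to0$. The same bound shows that some common penalty with $n\rho\to\infty$ always satisfies the bias condition. For instance, $\rho=n^{-1}\log n$ works if $\mu_k(x)=o\{1/\log(1/x)\}$ for all $k$.

THEOREM 3 (**Oracle Property**). *Suppose the hypotheses of Theorem 2(i) hold.*

*(i) If $\kappa_k=\infty$, then $|\widehat A_k\triangle A_k|\to0$ in probability. This convergence fails if $\kappa_k=0$ and $\mathbb P(G_k1_{N_k}\ne0)>0$.*

*(ii) The vector $(U_k)_{k\le m}$ is also the limit for the oracle procedure, which drops the support penalties and imposes $f=0$ on $N_k$ whenever $\kappa_k=\infty$.*

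Suppose $X$ is Gaussian, all $\lambda_j>0$, and $|N_k|>0$. Then $G_k1_{N_k}\ne0$ almost surely. Indeed, some nonzero $\phi$ supported in $N_k$ is orthogonal to $\xi_1,\dots,\xi_k$, and $\langle G_k,\phi\rangle$ is normal with positive variance. Regularity then forces $\kappa_k\in\{0,\infty\}$.

Proposition 1(ii) turns Theorems 1 and 2 into exact thresholds, because $a\gamma\to0$.

COROLLARY 1. *Let each $\xi_k$, $k\le m$, have order $\alpha_k\ge3/2$.*

*(i) In the setting of Theorem 1, there is a centered Gaussian limit if and only if $\rho_k=o(n^{-\alpha_k/(2\alpha_k+1)})$ for all $k$.*

*(ii) In the setting of Theorem 2, there is a Gaussian limit if and only if the tuning is regular and $\rho_k=o(n^{-2\alpha_k/(2\alpha_k+1)})$ for all $k$.*

When all zeros are simple, smoothing affects the threshold. By Proposition 1(iii), the bias condition of Theorem 2 holds if $\rho_k=o(n^{-2/3})$ or $\rho_k=o(\gamma^{1/2})$. It fails if $\rho_k/\gamma^{1/2}\to\infty$ and $n^{2/3}\rho_k\not\to0$.

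The last theorem describes the gap between the two normal regimes.

THEOREM 4 (**Critical Limit**). *In the orthogonal scheme, let $X$ be Gaussian with all $\lambda_j>0$. Assume the hypotheses of Theorem 2(i) except regularity. Then each problem (4) almost surely has a unique solution, and $\{\sqrt n(\widehat\xi_k-\xi_k)\}_{k\le m}$ converges in law to $(U_k)_{k\le m}$. The limit is non-Gaussian if and only if $0<\kappa_k<\infty$ and $|N_k|>0$ for some $k$.*

## 5. Discussion

In the oracle regime the penalty can also improve accuracy. The proof of Theorem 2 shows that the scaled loss of explained variance, $n(\lambda_1-\langle\widehat\xi_1,\mathcal C\widehat\xi_1\rangle)$, converges in law to $Q_1(U_1)$. This equals $Q_1(G_1)$ when $\kappa_1=0$, and $Q_1(G_1)-Q_1(G_1-U_1)$ when $\kappa_1=\infty$.

Assumption 3 cannot simply be deleted. Take Gaussian $X$, disjoint $A_1$ and $A_2$, $\kappa_1=0$, and $\kappa_2=\infty$. By (10) and (14) below, a limit $u$ of $\sqrt n(\widehat\xi_2-\xi_2)$ in the orthogonal scheme would vanish on $N_2$ and satisfy $\langle u,\xi_1\rangle=-\langle G_1,\xi_2\rangle\ne0$. This is impossible. Deflation avoids the obstruction.

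Our results concern a fixed distribution and global maximizers. They do not cover the greedy algorithm of Lin et al., cross-validated tuning, or discretely observed curves. For general eigenfunctions, we leave open the boundary case in which the bias condition holds for every $c<1$ but for no $c>1$.

## 6. Supplementary Material: Proofs

We drop the index $k$ when possible, let $K$ denote changing constants, and put $b=\gamma^{1/4}$. A subscript $J$ restricts a norm to $J$. For intervals $J$ we use the standard interpolation inequalities
$$b\|h'\|_J\le K\|h\|_{\gamma,J}\ \ (|J|\ge b),\qquad b^2\|h''\|_J\le K(\|h\|_J+\gamma\|h^{(4)}\|_J)\ \ (b\le|J|\le2b).\tag{5}$$
A *cutoff at scale* $\ell\ge b$ is a smooth $\chi$ with $0\le\chi\le1$, $|\chi'|\le K/\ell$, and $|\chi''|\le K/\ell^2$. If it vanishes outside $J$ and $|J|\ge b$, then (5) and the product rule give
$$\|\chi h\|_\gamma\le(1+Kb/\ell)\|h\|_{\gamma,J}.\tag{6}$$
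Finally, Chebyshev's inequality gives, for every $f$ and $x>0$,
$$|A\cap\{f=0\}|\le\mu(x)+\|f-\xi\|^2/x^2 .\tag{7}$$

### 6.1. *Proof of Proposition 1*

Let $f^*$ attain $B(r)$. Comparison with $\xi$ gives $\lambda B(r)\le r\{S(\xi)-S(f^*)\}$. Now (7) with $x^2=2r/\lambda$ proves (i), and hence the upper bounds in (ii) and (iii).

Let $\xi$ have order $\alpha$, say with the neighborhood to the right of $t_0$. In (iii) the order is 1. Put $\ell=\theta r^{1/(2\alpha)}$ with $\theta$ small and fixed, and first suppose $\ell\ge b$. Take a cutoff equal to 1 on $[t_0+\ell,t_0+2\ell]$ and supported in $[t_0,t_0+3\ell]$. Comparing $f^*$ with $(1-\chi)\xi$ and using (6),
$$r\{S(\xi)-S(f^*)\}\ge r\ell-K(\ell^{2\alpha+1}+\gamma)\ge r\ell/2-K\gamma .$$
By (7) with $x=\eta\sqrt r$, the left side is at most $K\eta^{1/\alpha}r^{1+1/(2\alpha)}+B(r)/\eta^2$. A small fixed $\eta$ yields $B(r)\ge K^{-1}r^{1+1/(2\alpha)}-K\gamma$.

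If $\ell<b$ and $\alpha\ge3/2$, this bound is trivial, since $r^{1+1/(2\alpha)}\le Kb^{2\alpha+1}\le K\gamma$. This proves (ii). In (iii), $r\ge K\gamma^{1/2}$ ensures $\ell\ge b$ and $\gamma\le r^2$, which gives the lower bound.

For the last claim, note that $\xi^2+\xi'^2$ is bounded below, and that $f'=0$ almost everywhere on $\{f=0\}$. Thus (5) gives $|\{f=0\}|\le K\gamma^{-1/2}\|f-\xi\|_\gamma^2$. For small $r/\gamma^{1/2}$, the only minimizer of $F_r$ is therefore $\xi$. ∎

### 6.2. *A Deterministic Formulation*

In Sections 6.2–6.4 the operators $\widehat{\mathcal C}$ form a nonrandom sequence. We impose Assumptions 2 and 3, and suppose
$$a\to\infty,\qquad a\gamma\to0,\qquad a\rho_j\to\kappa_j,\qquad \sqrt a(\widehat{\mathcal C}-\mathcal C)\to\mathcal Y\ \text{ in operator norm}.$$
Put $\widehat u_j=\sqrt a(\widehat\xi_j-\xi_j)$. Call $j$ *settled with limit* $U_j$ if:

- $\widehat u_j\to U_j$ in $L^2$ and $\gamma\|\widehat u_j''\|^2\to0$;
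- when $\kappa_j=\infty$, also $\sqrt{a\rho_j}\,\langle\widehat u_j,\xi_l\rangle\to0$ for every $l\le m$ with $A_l\cap A_j=\emptyset$.

Assume that $1,\dots,k-1$ are settled. Define $G$ and $\Phi$ by (3) and (4), with $\mathcal Y$ in place of $\mathcal Z$. Put
$$s=a\rho,\qquad \mathscr E=G+H,\qquad \mathscr E_0=\{u\in\mathscr E:u1_N=0\}.$$

Let $\mathcal J=\{1,\dots,k-1\}$ in the orthogonal scheme and $\mathcal J=\emptyset$ in the deflated scheme. Then $\mathscr E$ consists of the $u\perp\xi$ with $\langle u,\xi_j\rangle=-\langle U_j,\xi\rangle$ for $j\in\mathcal J$. Split $\mathcal J$ into $D=\{j\in\mathcal J:\xi_j1_A=0\}$ and its complement $T$.

If $\kappa=\infty$, Assumption 3 gives $\kappa_j=\infty$ for $j\in D$, so $\langle U_j,\xi\rangle=0$ for these $j$. It also shows that $\xi$ and the $\xi_j1_A$, $j\in T$, are linearly independent. Hence $\mathscr E_0\ne\emptyset$, and we write $U$ for the unique minimizer of $Q(\cdot-G)$ on $\mathscr E_0$.

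PROPOSITION 2. *(a) Let $\kappa<\infty$. Every $L^2$ limit point of $\widehat u_k$ minimizes $\Phi$ on $\mathscr E$. If $\kappa=0$ or $G1_N=0$, then $k$ is settled with limit $G$.*

*(b) Let $\kappa=\infty$. Then $|\widehat A\triangle A|\to0$. If $aB(c\rho)\to0$ for some $c>1$, then $\widehat u_k$ converges in $L^2$.*

*(c) Let $\kappa=\infty$, and suppose $\widehat u_k$ converges in $L^2$. Then $k$ is settled with limit $U$, and $aB(c\rho)\to0$ for all $c\in(0,1)$.*

We first put both schemes in one form. The projection $\widehat P$ is a differentiable function of the spanning functions near $\xi_1,\dots,\xi_{k-1}$, as its expression through their Gram matrix shows. Also $\sqrt a\widehat P\xi\to\sum_{j<k}\langle U_j,\xi\rangle\xi_j$. Let $\Pi$ project on $\{\xi_1,\dots,\xi_{k-1}\}^\perp$. In the deflated scheme it follows that $\sqrt a(\widehat{\mathcal C}_k-\Pi\mathcal C\Pi)$ has a limit $\mathcal Y_k$, with
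$$\mathcal Y_k\xi=\Pi\mathcal Y\xi-\lambda\sum_{j<k}\langle U_j,\xi\rangle\xi_j .$$
In that scheme, and until the end of Section 6.4, we rename $(\widehat{\mathcal C}_k,\Pi\mathcal C\Pi,\mathcal Y_k)$ as $(\widehat{\mathcal C},\mathcal C,\mathcal Y)$, leaving $G$ unchanged.

Put $z=\mathcal Y\xi-\langle\xi,\mathcal Y\xi\rangle\xi$ and $q(u)=\lambda\|u\|^2-\langle u,\mathcal Cu\rangle-2\langle z,u\rangle$. In both schemes $(\lambda-\mathcal C)G-z\perp H$, so
$$q(u)=q(G)+Q(u-G)\qquad(u\in\mathscr E).\tag{8}$$

Write $f_u=\xi+u/\sqrt a$ and $R(f)=\langle f,\widehat{\mathcal C}f\rangle/\|f\|_\gamma^2$, and set
$$L(u)=a\{R(\xi)-R(f_u)\},\qquad\Lambda(u)=L(u)+sS(f_u).$$
Call $u$ *feasible* if $f_u\ne0$ and $\langle f_u,\widehat\xi_j\rangle_\gamma=0$ for $j\in\mathcal J$.

LEMMA 1. *For every sequence with $\|u\|_\gamma=o(\sqrt a)$, and for $j<k$,*
$$L(u)=q(u)+\lambda\gamma\|u''\|^2+o(1+\|u\|_\gamma^2),\tag{9}$$
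$$\sqrt a\langle f_u,\widehat\xi_j\rangle_\gamma=\langle\widehat u_j,\xi\rangle+\langle u,\xi_j\rangle+O\{a^{-1/2}(1+\|u\|_\gamma)\}.\tag{10}$$
*Eventually $\widehat\xi$ is a positive multiple of $f_{u_n}$, where $u_n\perp\xi$ minimizes $\Lambda$ among feasible points and $\|u_n\|_\gamma=o(\sqrt a)$. The $L^2$ distance from $u_n$ to $\mathscr E$ tends to zero, and*
$$L(u_n)=q(G)+Q(u_n-G)+\lambda\gamma\|u_n''\|^2+o(1+\|u_n\|_\gamma^2).\tag{11}$$
*If $\|u_n\|_\gamma=O(1)$, then $\|\widehat u_k-u_n\|_\gamma=O(a^{-1/2})$. If $\widehat u_k$ converges in $L^2$, so does $u_n$.*

*Proof.* With $\nu=R(\xi)$, direct expansion gives
$$\|f_u\|_\gamma^2L(u)=\nu\|u\|_\gamma^2-\langle u,\widehat{\mathcal C}u\rangle-2\sqrt a\langle(\widehat{\mathcal C}-\nu)\xi,u\rangle+2\nu\sqrt a\,\gamma\langle\xi'',u''\rangle .$$
Here $\|f_u\|_\gamma\to1$, $\nu\to\lambda$, and $\sqrt a(\widehat{\mathcal C}-\nu)\xi\to z$. Moreover,
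$$\gamma|\langle\xi_j'',u''\rangle|\le K\sqrt\gamma\,\|u\|_\gamma=o(a^{-1/2})\|u\|_\gamma\qquad(j\le m).$$
This proves (9). Expanding the inner product in (10) and using the same bound proves (10).

The function $\xi-\sum_{j\in\mathcal J}\langle\xi,\widehat\xi_j\rangle_\gamma\widehat\xi_j$ satisfies the constraints, and its value of $R$ tends to $\lambda$. So the maximizer eventually exists, and $\liminf R(\widehat\xi)\ge\lambda$. The constraints give $\langle\widehat\xi,\xi_j\rangle\to0$ for $j\in\mathcal J$. With $x=\langle\widehat\xi,\xi\rangle$, we therefore have
$$R(\widehat\xi)\le\lambda x^2+\lambda_{k+1}(1-x^2)+o(1).$$
Thus $x\to1$ and $\|\widehat\xi-\xi\|_\gamma\to0$.

Take $u_n=\sqrt a(\widehat\xi/x-\xi)=(\widehat u_k-\langle\widehat u_k,\xi\rangle\xi)/x$. It minimizes $\Lambda$ because $R$ and $S$ are scale invariant. Its distance to $\mathscr E$ tends to zero by (10), and then (11) follows from (8) and (9). If $\|u_n\|_\gamma=O(1)$, then $\|f_{u_n}\|_\gamma=1+O(1/a)$, which bounds $\widehat u_k-u_n$. ∎

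In particular, (7) gives $|A\setminus\widehat A|\to0$.

### 6.3. *Construction of Competitors*

The continuous functions $\xi_1,\dots,\xi_k$ are linearly independent, so their matrix of values at some $k$ interior points is nonsingular. Hence there are smooth $\phi_1,\dots,\phi_k$, with arbitrarily small total support, such that $\langle\phi_i,\xi_j\rangle=\delta_{ij}$ for $i,j\le k$. Note that
$$u^\circ=\sum_{j\le k}\langle G,\xi_j\rangle\phi_j\in\mathscr E .$$

LEMMA 2. *For $u\in\mathscr E$ and $\varepsilon>0$, there are feasible $v_n$ with $\limsup L(v_n)\le q(u)+\varepsilon$ and $S(f_{v_n})\le|A|+S(u1_N)+\varepsilon$.*

*Proof.* Take the $\phi_i$ with total support at most $\varepsilon/2$. By outer regularity of Lebesgue measure, there are smooth $v$ arbitrarily close to $u$ in $L^2$ with $S(v1_N)\le S(u1_N)+\varepsilon/2$. Add to $v$ the combination of the $\phi_i$, $i\in\mathcal J$, that makes it feasible. By (10), the coefficients converge to $\langle u-v,\xi_i\rangle$. Now apply (9). ∎

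When $s\to\infty$, we need finer control of supports.

LEMMA 3. *Let $\kappa=\infty$ and $c>0$. Suppose $g=f_h$ satisfies $a\{F_{c\rho}(g)-\min F_{c\rho}\}\to0$, and put $M=1+\|h\|_\gamma$. Then $M^2=o(s)$ and $|\{g\ne0\}\triangle A|\to0$. If $A_l\cap A=\emptyset$ for some $l\le m$, then also*
$$sa^{-1/4}=O(M^2),\qquad\sqrt s\,\langle h,\xi_l\rangle=o(M^2).$$

*Proof.* Comparison with $\xi$ gives
$$\lambda\|h\|_\gamma^2+csS(g1_N)\le cs\,|A\cap\{g=0\}|+o(1).$$
Thus $\|g-\xi\|^2=O(\rho)$, and (7) makes the right side $o(s)$. This proves the first two claims.

Put $\ell=a^{-1/4}$, so that $b/\ell\to0$. Both $A$ and $N\supset A_l$ contain intervals. Sliding a window from one to the other, we eventually find an interval $J_0$ of length $\ell$ on exactly half of which $g$ vanishes. Call that half $E$, and let $J$ be the $\ell$-neighborhood of $J_0$ in $[0,1]$.

A tangent line $\varphi$ of $\xi$ at a point of $J$ satisfies $\|\xi-\varphi\|_J\le K\ell^2=Ka^{-1/2}$. Since $\varphi$ is affine and $|E|\ge|J|/6$, we have $\|\varphi\|_J\le K\|\varphi\|_E$. On $E$ we have $\xi=-h/\sqrt a$. Together with $a\gamma\to0$, these facts give $\sqrt a\|g\|_{\gamma,J}\le KM$. Compare $g$ with $(1-\chi)g$, where $\chi$ is a cutoff equal to 1 on $J_0$ and vanishing outside $J$. By (6), $cs\ell/2\le KM^2$.

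Next take a cutoff equal to 1 on $A$ and to 0 at distance at least $\ell$ from $A$. Let $E'$ be the part of $\{g\ne0\}$ at distance at least $\ell$ from $A$. Comparing $g$ with $\chi g=f_{\chi h}$ and using (6),
$$cs|E'|\le\lambda(\|\chi h\|_\gamma^2-\|h\|_\gamma^2)+o(1)=o(M^2).$$
The function $\xi_l$ is Lipschitz and vanishes on $A$. Hence $|\langle h,\xi_l\rangle|\le KM(\ell+|E'|^{1/2})=o(M^2/\sqrt s)$. ∎

Let $\mathscr V$ be the space of smooth functions with compact support in $A\cap(0,1)$. It is dense in $L^2(A)$. Since $|h|=\sqrt a|\xi|$ wherever $f_h=0$,
$$S(f_{h+v})\le S(f_h)+K_v\|h\|^2/a\qquad(v\in\mathscr V),\tag{12}$$
where $K_v=\max_{\operatorname{supp}v}\xi^{-2}$ depends only on the support of $v$.

LEMMA 4. *Let $\kappa=\infty$ and $c>0$. Let $f^*=f_{h^*}$ minimize $F_{c\rho}$, and put $M=1+\|h^*\|_\gamma$. Then*
$$\Lambda(u_n)\le q(U)+\lambda\|h^*\|_\gamma^2+sS(f^*)+o(M^2).$$

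*Proof.* For $v\in\mathscr V$ and all real $t$, minimality and (12) give
$$0\le2t\langle h^*,v\rangle_\gamma+t^2\|v\|_\gamma^2+K\rho M^2 .$$
Hence $\langle h^*,v\rangle_\gamma=o(M)$. Also $S(h^*1_N)\to0$ by Lemma 3. Therefore $h^*/M\to0$ weakly in $L^2$.

Fix $\varepsilon>0$. By Assumption 3 there are $\psi_i\in\mathscr V$ with $\langle\psi_i,\xi_j\rangle=\delta_{ij}$ for $i,j\in T$. Choose $v\in\mathscr V$ with $q(v)\le q(U)+\varepsilon$ and $\langle v-U,\xi_j\rangle=0$ for $j\in T$. We shall correct $h^*+v$ to a feasible point.

If $D\ne\emptyset$, put $\delta=\varepsilon M^2/s$. By Lemma 3, $\delta\to0$ and $a^{-1/4}=O(\delta)$. Thus $a\delta\to\infty$, and eventually $\delta\ge b$. Choose interior points $t_i$ with $\{\xi_j(t_i)\}_{i,j\in D}$ nonsingular. For $i\in D$, let $\psi_i$ be a nonnegative smooth bump at $t_i$, of width $\delta$ and integral one, with $\|\psi_i\|_\gamma\le K\delta^{-1/2}$.

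For $i,j\in\mathcal J$,
$$\langle\psi_i,\widehat\xi_j\rangle_\gamma=\langle\psi_i,\xi_j\rangle+O(a^{-1/2}\|\psi_i\|_\gamma).$$
This matrix tends to a nonsingular block triangular matrix, and its entries with $i\in T$, $j\in D$ are $O(a^{-1/2})$.

Put $e_j=\sqrt a\langle f_{h^*+v},\widehat\xi_j\rangle_\gamma$. For $j\in T$, (10) gives $e_j=o(M)$. For $j\in D$, combine (10), Lemma 3, the settledness of $j$, and $\rho=O(\rho_j)$. These give $e_j=o(M^2/\sqrt s)=o(M\sqrt\delta)$.

Solve $\sum_{i\in\mathcal J}x_i\langle\psi_i,\widehat\xi_j\rangle_\gamma=-e_j$ for $j\in\mathcal J$. All $x_i$ are $o(M)$. The equations with $j\in D$ then show that $x_i=o(M\sqrt\delta)$ for $i\in D$. Hence $w=\sum_ix_i\psi_i$ satisfies $\|w\|_\gamma=o(M)$, and $h^*+v+w$ is feasible.

By (9), the weak convergence of $h^*/M$, and compactness of $\mathcal C$,
$$L(h^*+v+w)=q(v)+\lambda\|h^*\|_\gamma^2+o(M^2).$$
By (12), and because the bumps have total width at most $k\delta$,
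$$sS(f_{h^*+v+w})\le sS(f^*)+K\rho M^2+k\varepsilon M^2 .$$
Since $\varepsilon$ is arbitrary, the lemma follows. ∎

The converse statements assume only $L^2$ convergence. The next estimate supplies control of the second derivative.

LEMMA 5. *Let $E\subset[0,1]$ be measurable, and let $p$ be the $\|\cdot\|_\gamma$-projection of $\xi$ on $W_E=\{v\in W:v=0\text{ a.e. on }E\}$. With an absolute constant $K_0$,*
$$\|p-\xi\|_\gamma\le K_0(\|p-\xi\|+\sqrt\gamma\,\|\xi''\|).$$

*Proof.* Define $p_0\in W_E$ by $\langle p_0,v\rangle_\gamma=\langle\xi,v\rangle$ for all $v\in W_E$. Then $\|p-p_0\|_\gamma\le\sqrt\gamma\|\xi''\|$, so it suffices to show
$$\gamma\|p_0''\|^2\le K(\|p_0-\xi\|^2+\gamma\|\xi''\|^2).$$
Let $E_0$ be the closed support of Lebesgue measure restricted to $E$. It has no isolated points, so $W_E=\{v:v=v'=0\text{ on }E_0\}$, and $p_0''=0$ almost everywhere on $E_0$. We prove the displayed bound on each component $J$ of the complement of $E_0$, and then sum.

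If $|J|<b$, then $J$ has an endpoint in $E_0$, whence $\|p_0\|_J\le b^2\|p_0''\|_J$. Testing with $v=p_01_J\in W_E$ gives
$$\gamma\|p_0''\|_J^2=\langle\xi-p_0,p_0\rangle_J\le\|\xi-p_0\|_J\,\sqrt\gamma\,\|p_0''\|_J .$$

If $|J|\ge b$, divide $J$ into intervals $J'$ with lengths in $[b,2b]$. On each of them $\gamma p_0^{(4)}=\xi-p_0$. Apply the second inequality in (5) to $p_0-\varphi$, where $\varphi$ is a tangent line of $\xi$ on $J'$, and use $\|\xi-\varphi\|_{J'}\le4\sqrt\gamma\|\xi''\|_{J'}$. ∎

### 6.4. *Proof of Proposition 2*

**Part (a).** Since $s$ is bounded, Lemma 2 and (11) give $\|u_n\|_\gamma=O(1)$. As $|A\setminus\widehat A|\to0$, they further give
$$\limsup\{\Phi(u_n)+\lambda\gamma\|u_n''\|^2\}\le\inf_{\mathscr E}\Phi\le\kappa S(G1_N).\tag{13}$$
Both claims follow, using Lemma 1 and the lower semicontinuity of $S$.

**Part (b).** By (11), $L(u_n)$ is bounded below. Apply Lemma 2 to $u^\circ$, whose support can be made arbitrarily small, and divide by $s$. This gives $\limsup|\widehat A|\le|A|$. Without using Assumption 3, we conclude that
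$$|\widehat A\triangle A|\to0 .\tag{14}$$

Let $c>1$ satisfy $aB(c\rho)\to0$, and let $f^*$ minimize $F_{c\rho}$. Lemma 4 gives
$$L(u_n)\le q(U)+s\{S(f^*)-S(\widehat\xi)\}+o(1).$$
Every subsequence has a further one along which either $\|u_n\|_\gamma$ is bounded, in which case put $M=1$, or $M:=\|u_n\|_\gamma\to\infty$. We may also assume that $u_n/M\to w$ weakly in $L^2$ and $\|u_n/M\|_\gamma^2\to\|w\|^2+d^2$. By (14), $w1_N=0$.

For $v\in\mathscr V$, compare $f^*$ with $f_{u_n-Mv}$ and use (12):
$$cs\{S(f^*)-S(\widehat\xi)\}\le\lambda\|u_n-Mv\|_\gamma^2+o(M^2)=\lambda M^2\{d^2+\|w-v\|^2+o(1)\}.$$
Letting $v$ approach $w$, we obtain
$$L(u_n)\le q(U)+M^2\{\lambda d^2/c+o(1)\}.$$

If $M\to\infty$, then (11) gives $L(u_n)/M^2\to Q(w)+\lambda d^2$. Since $c>1$, this forces $w=0$ and $d=0$, contradicting $\|w\|^2+d^2=1$. Hence $M=1$, $w\in\mathscr E_0$, and
$$q(w)+\lambda(1-1/c)d^2\le q(U).$$
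Thus $w=U$ and $d=0$. It follows that $u_n$ and $\widehat u_k$ converge to $U$.

**Part (c).** By Lemma 1 and (14), $u_n\to w$ in $L^2$ for some $w\in\mathscr E_0$. Choose $v_n\in\mathscr V$ converging to $w$ so slowly that $\gamma\|v_n''\|^2\to0$ and $\rho K_{v_n}\to0$. Put $h=u_n-v_n$ and $g=f_h$. Then $\|h\|\to0$, and (12), applied in both directions, gives $s\{S(g)-S(\widehat\xi)\}\to0$.

Fix $c\in(0,1)$, and let $f^*=f_{h^*}$ attain $B(c\rho)$. Put $\Delta=q(w)-q(U)\ge0$ and $\sigma=s\{S(g)-S(f^*)\}$. By (9) and Lemma 4,
$$\Delta+\lambda\|h\|_\gamma^2+\sigma\le\lambda\|h^*\|_\gamma^2+o(1+\|h\|_\gamma^2+\|h^*\|_\gamma^2).\tag{15}$$

Let $p$ be the projection in Lemma 5 for $E=\{g=0\}$, and put $y=\sqrt a\|g-p\|_\gamma$. Then $S(p)\le S(g)$, and $a\|p-\xi\|_\gamma^2=\|h\|_\gamma^2-y^2$ by Pythagoras. Comparing $f^*$ with $p$ gives
$$\lambda\|h^*\|_\gamma^2\le\lambda(\|h\|_\gamma^2-y^2)+c\sigma .\tag{16}$$
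Add $c$ times (15) to (16), and absorb the remainder:
$$c\Delta/\lambda+\tfrac12(1-c)\|h^*\|_\gamma^2+y^2\le2(1-c)\|h\|_\gamma^2+o(1).\tag{17}$$

On the other hand, Lemma 5 gives
$$\|h\|_\gamma\le y+K_0(y+\|h\|+\sqrt{a\gamma}\,\|\xi''\|)=(1+K_0)y+o(1).$$
Neither $h$ nor $y$ depends on $c$. Taking $c$ close to 1 in (17) therefore shows that $\|h\|_\gamma\to0$.

Now (17), for arbitrary $c\in(0,1)$, gives $w=U$ and $aB(c\rho)=\|h^*\|_\gamma^2\to0$. By (15) and (16), $\sigma\to0$, so Lemma 3 applies to $g$. If $A_l\cap A=\emptyset$, it yields $\sqrt s\langle u_n,\xi_l\rangle=\sqrt s\langle h,\xi_l\rangle\to0$. Since $\|\widehat u_k-u_n\|_\gamma=O(a^{-1/2})$ and $s/a\to0$, the index $k$ is settled. ∎

### 6.5. *Proofs of the Theorems*

By Skorokhod's representation we may assume $\sqrt n(\widehat{\mathcal C}-\mathcal C)\to\mathcal Z$ almost surely, and apply Proposition 2 pathwise, by induction on $k$.

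For the converse statements, the normalized estimators and covariance errors are jointly tight. Every subsequence thus has a further one along which we may assume joint almost sure convergence. It suffices to prove the bias condition along these. That condition is automatic when $\kappa_k<\infty$, by Proposition 1(i).

*Proof of Theorem 1.* Take $a=\sqrt n$, so that $\mathcal Y=0$, and pass to subsequences along which all $a\rho_k$ converge in $[0,\infty]$. Suppose the earlier indices are settled with limit zero. Then $G=0$, and $U=0$ if $\kappa=\infty$. We have
$$\sqrt n(\widehat\lambda_k-\lambda_k)=a\{R(\xi)-\lambda\}-L(u_n).$$

The first term on the right tends to $\zeta_{kk}$. In the orthogonal scheme this follows from $a\gamma\to0$. In the deflated scheme, note in addition that $e=\widehat P\xi$ satisfies $a\|e\|^2\to0$ and $\langle e,\xi\rangle=\|e\|^2$. Hence
$$\langle\xi,(\widehat{\mathcal C}_k-\widehat{\mathcal C})\xi\rangle=-2\lambda\|e\|^2-2\langle e,(\widehat{\mathcal C}-\mathcal C)\xi\rangle+\langle e,\widehat{\mathcal C}e\rangle=o(1/a).$$

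In (i), Proposition 2 shows that $k$ is settled with limit zero, so $L(u_n)\to0$.

In (ii), $L(u_n)$ converges to a variable with mean zero, which is nonnegative by (11). It is therefore zero, and (11) gives $\|u_n\|_\gamma\to0$. Proposition 2(a) or (c) completes the induction step. ∎

*Proof of Theorem 2.* Take $a=n$ and $\mathcal Y=\mathcal Z$. Part (i) follows directly from Proposition 2.

For (ii), let $V$ be the Gaussian limit of $\widehat u_k$. Suppose the conclusions hold for the earlier indices and that these are settled, so that $G$ is centered Gaussian. Proposition 2 handles $\kappa\in\{0,\infty\}$. It remains to show that $G1_N=0$ almost surely when $0<\kappa<\infty$. In that case $V$ minimizes $\Phi$.

By its Karhunen–Loève expansion, $V$ has a jointly measurable version with $V(t)$ normal, possibly degenerate, for almost every $t$. Thus $\mathbb P\{V(t)\ne0\}\in\{0,1\}$, and Fubini's theorem shows that $S(V1_N)$ is almost surely constant.

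Taking the $\phi_j$ with total support at most $\varepsilon$ gives
$$\kappa S(V1_N)\le\Phi(u^\circ)\le K_\varepsilon\|G\|^2+\kappa\varepsilon .$$
A centered Gaussian law on $L^2$ charges every ball about zero. The constant is therefore zero, and $V1_N=0$. Consequently,
$$(\lambda-\lambda_{k+1})\|G1_N\|^2\le\Phi(V)\le\Phi(G)\le\kappa\quad\text{almost surely}.$$
A bounded centered Gaussian element is zero. So $G1_N=0$, and Proposition 2(a) completes the induction step. ∎

*Proof of Theorem 3.* The first claim is (14). If $\kappa=0$, then $\widehat u_k\to G$, so $\liminf|\widehat A\cap N|\ge S(G1_N)$. This proves (i).

For (ii), we show by induction that the oracle estimators satisfy $\widehat u_j\to U_j$ and $\gamma\|\widehat u_j''\|^2\to0$. Unrestricted steps are covered by Proposition 2(a), whose proof uses only these two properties.

At a restricted step, the constraints with $j\in D$ hold automatically. Indeed, $f$ and $f''$ vanish almost everywhere on $N$, while the $j$th oracle estimator and its second derivative vanish almost everywhere on $A$. The construction in Lemma 4, with $h^*=0$ and no bumps, gives feasible points that vanish on $N$ and satisfy $\limsup L\le q(U)+\varepsilon$. The proof of Lemma 1 applies with these competitors, and (11) bounds $\|u_n\|_\gamma$.

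Every weak limit $w$ lies in $\mathscr E_0$ and satisfies $q(w)+\lambda d^2\le q(U)$, with $d$ as in Section 6.4. Hence $w=U$ and $d=0$. ∎

*Proof of Theorem 4.* Only steps with $0<\kappa<\infty$ need a new argument. We use Lyapunov's convexity theorem in the following form. Given a measurable $\theta:E\to[0,1]$ and finitely many integrable functions $g$, there is a set $E'\subset E$ with $\int_{E'}g=\int_E\theta g$ for each of them.

*Existence.* Put $\tau=\sqrt{\kappa/\lambda}$ and $\pi(x)=\kappa-\lambda(\tau-|x|)_+^2\le\kappa1\{x\ne0\}$. This is the known convex-envelope relaxation of the $\ell_0$ penalty (Soubies et al., 2015; Carlsson, 2018). The function $\lambda x^2+\pi(x)$ is convex and equals $2\lambda\tau|x|$ on $[-\tau,\tau]$. Hence
$$\overline\Phi(u)=Q(u-G)+\int_N\pi(u)$$
is weakly sequentially lower semicontinuous. By (13), any weak limit $w\in\mathscr E$ of a subsequence of $u_n$ satisfies $\overline\Phi(w)\le\inf_{\mathscr E}\Phi$.

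Let $\mathcal C'=\sum_{j>k}\lambda_j\xi_j\otimes\xi_j$. For a suitable $\varphi\in L^2$,
$$Q(u-G)=\lambda\|u\|^2-\langle u-w,\mathcal C'(u-w)\rangle+\langle\varphi,u\rangle+\text{constant}.$$
Apply Lyapunov's theorem on $E=\{t\in N:0<|w(t)|<\tau\}$, with $\theta=|w|/\tau$, to the functions $1$, $\varphi\operatorname{sgn}w$, and $\xi_j\operatorname{sgn}w$ for $j\le k$. Let $\widetilde w$ equal $\tau\operatorname{sgn}(w)1_{E'}$ on $E$ and $w$ elsewhere. Then $\widetilde w-w\in H$, and
$$\Phi(\widetilde w)=\overline\Phi(w)-\langle\widetilde w-w,\mathcal C'(\widetilde w-w)\rangle .$$
Since $\mathcal C'$ is strictly positive on $H$, we must have $\widetilde w=w$. Thus $|E|=0$, and $w$ minimizes $\Phi$.

*Strong convergence.* Let $E_n=\{t\in N:u_n(t)=0\ne w(t)\}$. There $|w|\ge\tau$, so
$$\kappa\{S(w1_N)-S(u_n1_N)\}\le\kappa|E_n|\le\lambda\|u_n-w\|_{E_n}^2 .$$
Also $Q(u_n-G)=Q(w-G)+\lambda\|u_n-w\|^2+o(1)$. Hence (13) gives $\|u_n-w\|_{E_n^c}^2+\gamma\|u_n''\|^2\to0$. Finally,
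$$\|u_n-w\|_{E_n}^2=\langle u_n-w,w\rangle_{E_n^c}-\langle u_n-w,w\rangle\to0 .$$

*Uniqueness.* By induction, $\mathscr E$ depends only on the $\zeta_{ji}$ with $i<k$ and $j>i$. On $\mathscr E$, up to a term not involving $u$,
$$\Phi(u)=Q(u)+\kappa S(u1_N)-2\sum_{j>k}\zeta_{jk}\langle u,\xi_j\rangle .$$
Fix $j>k$ and all variables other than $\zeta_{jk}$. The infimum of the right side is a finite concave function of $\zeta_{jk}$, and every minimizer $u$ supplies the supergradient $-2\langle u,\xi_j\rangle$. A concave function is differentiable off a countable set, and $\zeta_{jk}$ has a conditional density. Almost surely, then, all minimizers share each coordinate $j>k$. Their other coordinates are fixed by $\mathscr E$.

Thus $k$ is settled with limit $U_k$. The last assertion follows from Theorem 2 and the observation after Theorem 3. ∎
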